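# Optimal Balancing Weights for Several Continuous Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a single continuous treatment, the weighted average derivative with the smallest efficiency bound is a partially linear regression coefficient. With several treatments, the regression coefficients generally mix the effects of different treatments. We derive the optimal balancing weight for any number $k$ of treatments, allowing for heteroscedasticity. The propensity score is replaced by the projection of the treatment onto divergence-free vector fields, and the implied derivative weight is always non-negative. For $k\ge2$, least squares remains optimal only in elliptical designs. In every log-concave design, however, contamination can be removed while inflating the least squares variance matrix by a factor of at most $k+3+2\sqrt{k+1}$. No factor below $k$ is possible, so the leading constant is sharp.

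Keywords: *Continuous treatment effects; Balancing weights; Contamination bias; Nonparametric efficiency bound*

## 1 Introduction

Treatments often come in bundles, such as the doses of several drugs or the components of a budget. Comparing their effects requires averaging all of the marginal effects over one population. The natural summary is therefore a weighted average gradient, with a single scalar weight shared by all treatments (Powell et al., 1989). The choice of weight determines how precisely this summary can be estimated.

For one treatment, the best choice is known. Building on Crump et al. (2006), Theorem 1 of Yu (2025) shows that under homoscedasticity the optimal estimand is the coefficient in a partially linear regression (PLR). Theorem 2 of Hines et al. (2023) gives the optimum under heteroscedasticity. Yu (2026) proves that this optimum has non-negative derivative weights, even when the treatment distribution has atoms or gaps, and develops estimators for it.

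These results do not determine the optimal weight for a gradient. Applying them to one treatment at a time selects a different population for each treatment. A joint PLR lets the effect of one treatment enter the coefficient on another, the contamination bias studied for categorical treatments by Goldsmith-Pinkham et al. (2024). The closest vector result that we know is due to Newey and Stoker (1993), who obtain the optimal weight for index coefficients when the regressors are elliptically symmetric. Li and Li (2019) find the optimal common population for categorical treatments. Huang et al. (2026) compare the precision of a different family of multivariate estimands, defined by exponential tilting.

In this paper, we solve the vector problem for a general treatment distribution.

First, we derive the optimal balancing weight for $k$ treatments (Theorem 1). It is proportional to a precision-weighted residual, obtained by regressing the treatment on divergence-free vector fields. Its derivative weight is non-negative, although we do not impose this. For $k=1$, we recover the scalar optimality and non-negativity results above. The argument adapts the duality between Dirichlet's and Thomson's principles in the torsion problem (Pólya and Szegő, 1951).

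Second, we determine how much precision is lost by removing contamination. For $k\ge2$, least squares is free of contamination only in elliptical designs (Proposition 2). Over all log-concave designs, the worst-case variance inflation lies between $k$ and $k+3+2\sqrt{k+1}$ (Theorem 2). One explicit weight achieves the upper bound for all linear combinations of the effects at once. Its analysis uses the tensor estimate from the proof of the logarithmic Brunn–Minkowski conjecture by OpenAI (2026); see also Liu et al. (2026).

Finally, we show that the optimal estimand is a residual-on-residual coefficient in a space of vector fields. It can therefore be estimated by the methods of Robinson (1988) and Chernozhukov et al. (2018), without estimating a density.

Section 2 defines the class of balancing weights. Section 3 contains the two theorems. Section 4 treats estimation, Section 5 works out an example, and Section 6 concludes. The proofs are in the Appendices.

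## 2 Balancing Weights for Several Continuous Treatments

We observe $n$ i.i.d. copies of $O=(Y,D,X)$, with a real outcome $Y$, a treatment $D\in\mathbb R^k$ and a vector of covariates $X$. The potential outcome at treatment level $d$ is $Y(d)$. The operators $\nabla$ and $\operatorname{div}$ act on $d$. For symmetric matrices, $M_1\preceq M_2$ means that $M_2-M_1$ is positive semidefinite. We study parameters of the form

$$\mathbb E[w(D,X)\nabla Y(D)]\in\mathbb R^k,\qquad \mathbb E[w(D,X)]=1,$$

where $w$ is scalar.

### 2.1 Identification

The following conditions hold throughout.

**Assumption 1.**

*a. (Consistency) $Y=Y(D)$.*

*b. (Unconfoundedness) The process $(Y(d))_{d\in\mathbb R^k}$ is independent of $D$ given $X$.*

*c. (Smoothness) $Y(d)$ is continuously differentiable on $\mathbb R^k$, and its gradient is bounded by a constant.*

*d. (Moments) $\mathbb E[|D|^2+Y^2]<\infty$, and $\sigma^2(d,x)=\operatorname{Var}(Y\mid D=d,X=x)$ is bounded above and away from zero.*

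Put $\mu(d,x)=\mathbb E[Y(d)\mid X=x]$ and $\omega=1/\sigma^2$. Parts a and b give $\mathbb E[Y\mid D,X]=\mu(D,X)$. Part c and dominated convergence give $\mathbb E[\nabla Y(D)\mid D,X]=\nabla\mu(D,X)$, as in Proposition 1 of Yu (2025).

The next condition is used only where stated.

**Assumption 2 (Convex Support).** *Given $X=x$, the treatment has a density $f(d|x)$ that is continuous and positive on an open convex set $\Omega_x$, and zero elsewhere.*

### 2.2 A Class of Balancing Weights

Let $\mathcal H$ be the space of square-integrable $\mathbb R^k$-valued functions of $(D,X)$. Let $\mathcal S\subset\mathcal H$ be the closed linear span of the fields $b(x)g(d)$, where $b$ is bounded and measurable and $g:\mathbb R^k\to\mathbb R^k$ is bounded and smooth with $\operatorname{div}g=0$. We define

$$\mathcal A=\{\alpha\in\mathcal H:\ \mathbb E[\alpha^\top D]=k,\ \ \mathbb E[\alpha^\top g]=0\text{ for all }g\in\mathcal S\}.\tag{1}$$

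When $k=1$, divergence-free fields are constant in $d$. The conditions then read $\mathbb E[\alpha D]=1$ and $\mathbb E[\alpha\mid X]=0$, which define the class used by Hines et al. (2023) and Yu (2025). In every dimension, $\mathcal A$ consists exactly of the representers of normalized weighted average gradients.

**Proposition 1.** *A field $\alpha\in\mathcal H$ belongs to $\mathcal A$ if and only if there is a function $H(d,x)$ with $\mathbb E\int|H(d,X)|\,\mathrm dd<\infty$ and $\mathbb E\int H(d,X)\,\mathrm dd=1$ such that, for almost every $x$,*

$$\mathbb E[\alpha(D,X)q(D)\mid X=x]=\int\nabla q(d)\,H(d,x)\,\mathrm dd\quad\text{for all Lipschitz }q.\tag{2}$$

*The function $H$ is unique, and $\mathbb E[\alpha Y]=\mathbb E\int\nabla\mu(d,X)H(d,X)\,\mathrm dd$. Under Assumption 2, $H=wf$ for a derivative weight $w$, and $\mathbb E[\alpha Y]=\mathbb E[w(D,X)\nabla Y(D)]$.*

We call $H$ the *target density* and $t(x)=\int H(d,x)\,\mathrm dd$ the *tilting function*. Taking $q$ affine in (2) gives

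$$\mathbb E[\alpha\mid X]=0,\qquad\mathbb E[\alpha D^\top\mid X]=t(X)I.\tag{3}$$

For $k\ge2$, condition (2) is much stronger than (3). It guarantees that the $j$th component of the estimand involves only the effect of the $j$th treatment, even when the response is nonlinear.

## 3 Efficiency Bounds and Optimal Balancing Weights

### 3.1 Optimization Criterion

We use the criterion of Crump et al. (2006), Hines et al. (2023) and Yu (2025). For a known weight, the influence function of $\tau=\mathbb E[w\nabla\mu]$ is $\alpha(Y-\mu)+w\nabla\mu-\tau$ (Newey and Stoker, 1993). Only the first term remains when the estimation error is measured from the sample average of $w\nabla\mu$. The resulting bound is the matrix

$$V_S(\alpha)=\mathbb E[\sigma^2\alpha\alpha^\top].$$

We fix a positive definite matrix $A$ and minimize $\operatorname{tr}(AV_S(\alpha))$ over $\mathcal A$. The choice $A=I$ gives the sum of the $k$ variances.

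### 3.2 Optimal Balancing Weight

For random vectors $g$ and $\tilde g$, write $\langle g,\tilde g\rangle=\mathbb E[\omega\,g^\top A^{-1}\tilde g]$ and $\|g\|^2=\langle g,g\rangle$. Define the *divergence-free propensity score* and its residual by

$$e^*=\operatorname*{arg\,min}_{g\in\mathcal S}\|D-g\|^2,\qquad R=D-e^*(D,X).\tag{4}$$

**Theorem 1 (Optimal Balancing Weight).** *The class $\mathcal A$ is non-empty if and only if $\|R\|>0$. This is always so under Assumption 2. Suppose that $\|R\|>0$.*

*a. The unique minimizer of $\operatorname{tr}(AV_S(\alpha))$ over $\mathcal A$, and its estimand, are*

$$\alpha^*=\frac{k\,\omega A^{-1}R}{\|R\|^2},\qquad\tau^*=\frac{k\,A^{-1}\mathbb E[\omega RY]}{\|R\|^2}.\tag{5}$$

*The minimum is $V_A^*=k^2/\|R\|^2$.*

*b. The target density $H^*$ of $\alpha^*$ is non-negative.*

*c. Under Assumption 2, the derivative weight $w^*=H^*/f$ is strictly positive almost surely. For almost every $x$, the function $H^*(\cdot,x)$ lies in the Sobolev space $W^{1,1}(\mathbb R^k)$, vanishes outside $\Omega_x$, and is a weak solution of*

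$$-\operatorname{div}\Big(\frac{\sigma^2}{f}\,A\nabla H^*\Big)=V_A^*\quad\text{in }\Omega_x.\tag{6}$$

For $k=1$, we have $e^*=\mathbb E[\omega D\mid X]/\mathbb E[\omega\mid X]$, and (5) is the weight of Hines et al. (2023). If $\sigma^2$ is also constant, then $\tau^*=\mathbb E[\operatorname{Cov}(D,Y\mid X)]/\mathbb E[\operatorname{Var}(D\mid X)]$, which is Theorem 1 of Yu (2025). Parts a and b need no density, so they also cover a binary treatment.

By part b, $\tau^*$ lies in every closed convex set that contains all values of $\nabla\mu$. In particular, if one treatment has a larger marginal effect than another everywhere, $\tau^*$ preserves their order.

### 3.3 The Cost of Removing Contamination

We now impose Assumption 2 and compare the optimum with least squares. Let

$$\bar e(X)=\frac{\mathbb E[\omega D\mid X]}{\mathbb E[\omega\mid X]},\qquad K(X)=\mathbb E[\omega(D-\bar e)(D-\bar e)^\top\mid X].$$

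For $t$ with $\mathbb E[t(X)]=1$, consider the $t$-weighted average of the generalized least squares slopes within covariate strata. Its outcome weight and bound are

$$\alpha_t^{LS}=t\,\omega K^{-1}(D-\bar e),\qquad V_{LS}(t)=\mathbb E[t^2K^{-1}].$$

The precision-weighted PLR coefficient has outcome weight $\alpha^{PLR}=\omega(\mathbb EK)^{-1}(D-\bar e)$. We call the design *elliptical at $x$* if $f(d|x)/\sigma^2(d,x)$ is almost everywhere a function of $(d-\bar e(x))^\top K(x)^{-1}(d-\bar e(x))$.

**Proposition 2.** *Let Assumption 2 hold.*

*a. If $\alpha\in\mathcal A$ has tilting function $t$, then $V_S(\alpha)\succeq V_{LS}(t)$. Equality holds if and only if $\alpha=\alpha_t^{LS}$.*

*b. Let $k\ge2$ and let $V_{LS}(t)$ be finite. Then $\alpha_t^{LS}\in\mathcal A$ if and only if the design is elliptical at almost every $x$ with $t(x)\ne0$.*

*c. Let $k\ge2$. Then $\alpha^{PLR}\in\mathcal A$ if and only if, almost surely, the design is elliptical at $X$ and $K(X)$ is a scalar multiple of $\mathbb EK$. In that case $\alpha^*=\alpha^{PLR}$ for every $A$.*

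The role of ellipticity parallels the result of Newey and Stoker (1993). In all other designs, removing contamination increases the variance. The next theorem bounds the increase. Put

$$\kappa_k=k+3+2\sqrt{k+1}.$$

**Theorem 2 (Cost of Removing Contamination).** *Let Assumption 2 hold, and let $f(d|x)/\sigma^2(d,x)$ be log-concave in $d$ for almost every $x$.*

*a. For every $t\ge0$ with $\mathbb E[t(X)]=1$ and $V_{LS}(t)$ finite, there is $\alpha\in\mathcal A$ with tilting function $t$ and non-negative derivative weight such that*

$$V_{LS}(t)\preceq V_S(\alpha)\preceq\kappa_kV_{LS}(t).$$

*b. For every positive definite $A$,*

$$\underline V_A\le V_A^*\le\kappa_k\underline V_A,\qquad\text{where}\quad\underline V_A=\Big(\mathbb E\Big[\frac1{\operatorname{tr}(AK(X)^{-1})}\Big]\Big)^{-1}.$$

*c. In neither statement can $\kappa_k$ be replaced by a number smaller than $k$. If $k\ge2$ and log-concavity is dropped, neither statement holds with any constant depending only on $k$.*

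When the outcome variance depends only on $X$, the hypothesis is log-concavity of the treatment density. This covers Gaussian treatments truncated to a convex budget set, uniform treatments on a convex body, and independent logistic or exponential treatments.

For $A=I$, the tilting function that attains $\underline V_A$ is proportional to the harmonic mean of the eigenvalues of $K(x)$. It is a continuous counterpart of the harmonic-mean weights of Li and Li (2019): a stratum is informative only if the treatment varies there in every direction.

The weight in Theorem 2a is explicit. In each stratum, we flatten the design density, shrink it and translate it.

**Lemma 1.** *Let $p$ be a log-concave probability density on $\mathbb R^k$ with covariance $\Sigma$. For $0<\lambda\le1$, let $Z_\lambda$ have density proportional to $p^\lambda$, and let $p_\lambda$ be the density of $\lambda Z_\lambda+\int_\lambda^1\mathbb E[Z_u]\,\mathrm du$. Put*

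$$h=\int_0^1\kappa_k\lambda^{\kappa_k-1}p_\lambda\,\mathrm d\lambda.\tag{7}$$

*Then $\nabla h=-\beta p$ in the sense of distributions, for a vector field $\beta$ with $\int\beta\beta^\top p\preceq\kappa_k\Sigma^{-1}$.*

## 4 Estimation of the Optimal Estimand

In this section $\omega$ is known up to scale, as it is under homoscedasticity. One may instead use any working function $\omega$ that is bounded above and away from zero. Theorem 1, applied with $1/\omega$ in place of $\sigma^2$, shows that (5) is then still an average gradient with non-negative weights.

Let $\iota_j$ be the $j$th coordinate vector, and let $\rho_j$ minimize $\|Y\iota_j-g\|$ over $g\in\mathcal S$. Since $R$ is orthogonal to $\mathcal S$,

$$\tau_j^*=k\,\frac{\langle D-e^*,\,Y\iota_j-\rho_j\rangle}{\|D-e^*\|^2}.\tag{8}$$

Both nuisance functions solve least squares problems in observed variables. Available regressors include the constant fields and the fields $(\partial_iq)\iota_l-(\partial_lq)\iota_i$ with $q\in C_c^\infty(\mathbb R^k)$, each multiplied by bounded functions of $x$. Let $\hat\tau^*$ be the sample version of (8), with the nuisance functions cross-fitted over a fixed number of equal folds.

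**Proposition 3.** *Suppose that $\|R\|>0$ and that, for each $j$ and each fold:*

*a. $\hat e,\hat\rho_j\in\mathcal S$, $\ \|\hat e-e^*\|=o_P(n^{-1/4})$, and $\|\hat e-e^*\|\,\|\hat\rho_j-\rho_j\|=o_P(n^{-1/2})$.*

*b. $R$ and $Y\iota_j-\rho_j$ have finite fourth moments, and $\hat e$ and $\hat\rho_j$ are consistent in $L_4$.*

*Then $\sqrt n(\hat\tau^*-\tau^*)\xrightarrow{d}N(0,\mathbb E[\phi\phi^\top])$, where*

$$\phi_j=\frac{\omega R^\top A^{-1}\{k(Y\iota_j-\rho_j)-\tau_j^*R\}}{\|R\|^2}.$$

*If $\omega=1/\sigma^2$ and $\nabla\mu$ is constant, then $\mathbb E[\phi\phi^\top]=V_S(\alpha^*)$.*

With heterogeneous effects, the variance around the population estimand generally differs from $V_S$, as it does for one treatment.

## 5 Example: Three Budget Shares

Suppose that three shares summing to one are uniformly distributed, that there are no covariates, and that $\sigma^2=1$. In suitable coordinates, $D$ is uniform on the triangle with vertices $(2,0)$ and $(-1,\pm\sqrt3)$. Then $\mathbb E[D]=0$, $\operatorname{Var}(D)=I/2$ and $\mathbb E[D_1D_2^2]=-1/5$.

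Let $\mu(d)=d_1/5+d_2^2$ on the triangle. The first treatment has marginal effect $1/5$ everywhere, but its least squares coefficient is $-1/5$.

For $A=I$, equation (6) is the classical torsion problem for an equilateral triangle. Its solution gives

$$w^*(d)=\tfrac59\big(4-3|d|^2+d_1^3-3d_1d_2^2\big),\qquad e^*(d)=\big(\tfrac12(d_1^2-d_2^2),\,-d_1d_2\big)^\top.$$

To check this, note that $e^*$ is divergence-free, that $R=-\frac3{10}\nabla w^*$, and that $w^*$ vanishes on the boundary. Hence $R$ is orthogonal to $\mathcal S$.

The optimal weight is $60$ times the product of the three shares, and $\tau_1^*=1/5$. Since $\|R\|^2=3/5$, the optimal bound is $20/3$, against $4$ for least squares. Removing contamination therefore costs a factor of $5/3$. The unweighted average gradient has no square-integrable representer here, because the density jumps at the boundary.

## 6 Conclusion

The scalar optimality theorem extends to any number of treatments once the propensity score is defined by projection onto divergence-free fields. The resulting estimand averages all marginal effects over one population and can be estimated by regression. In log-concave designs, its worst-case variance relative to least squares is $k+O(\sqrt k)$.

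We have not determined the exact worst-case constant between $k$ and $\kappa_k$ for $k\ge2$. Proposition 3 also assumes convergence rates for the two projections, and primitive conditions for those rates remain to be given.

## A Appendix: Proofs

We write $|a|_M^2=a^\top Ma$. A *cutoff* is a function $\chi_\ell=\chi(\cdot/\ell)$, where $\chi\in C_c^\infty$ takes values in $[0,1]$ and equals one on the unit ball.

### Proof of Proposition 1

Say that $H$ *represents* $\alpha$ if $\mathbb E\int|H|<\infty$ and, for almost every $x$, the identity in (2) holds for all $q\in C_c^\infty$. Let $m_x(\mathrm dy)=\alpha(y,x)P(D\in\mathrm dy\mid X=x)$. By the Cauchy–Schwarz inequality, $\mathbb E\int(1+|y|)\,\mathrm d|m_X|<\infty$.

*From a target density to a balancing weight.* Suppose that $H$ represents $\alpha$. Mollification extends (2) to compactly supported Lipschitz $q$. For general Lipschitz $q$, apply it to $\chi_\ell q$. The term $q\nabla\chi_\ell$ is uniformly bounded and vanishes for $|d|<\ell$, so dominated convergence gives (2). In particular, (3) holds and

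$$\mathbb E[\alpha^\top D]=k\,\mathbb E\int H.$$

If $g$ is bounded, smooth and divergence-free, then

$$\mathbb E[\alpha^\top\chi_\ell g\mid X]=\int H\,g^\top\nabla\chi_\ell\to0.$$

Hence $\mathbb E[\alpha^\top g]=0$ for all $g\in\mathcal S$.

*From a balancing weight to a target density.* Suppose that $\mathbb E[\alpha^\top g]=0$ on $\mathcal S$. We use the operator from the Poincaré lemma,

$$Jq(y)=y\int_0^1s^{k-1}q(sy)\,\mathrm ds.$$

For $q\in C_c^\infty$, the field $Jq$ is smooth and bounded, and $\operatorname{div}Jq(y)=\int_0^1\partial_s\{s^kq(sy)\}\,\mathrm ds=q(y)$.

Define a signed measure $\nu_x$ by $\int q\,\mathrm d\nu_x=\int(Jq)^\top\mathrm dm_x$ for bounded measurable $q$. Its total variation is at most $k^{-1}\int|y|\,\mathrm d|m_x|$. For a vector field $G\in C_c^\infty$, the field $J(\operatorname{div}G)-G$ is bounded, smooth and divergence-free. Therefore, for almost every $x$,

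$$\int\operatorname{div}G\,\mathrm d\nu_x=\int G^\top\mathrm dm_x.$$

Using a countable family that is dense in the $C^1$ norm, we can take the null set independent of $G$.

Thus $\nabla\nu_x=-m_x$. Translating $\nu_x$ by $a$ changes it by at most $|a|\,|m_x|(\mathbb R^k)$ in total variation. Its mollifications therefore converge in total variation, and it has a Lebesgue density. The Radon–Nikodym theorem gives a jointly measurable version $H$, which represents $\alpha$.

*Remaining claims.* An integrable function on $\mathbb R^k$ with zero gradient vanishes, so $H$ is unique. Taking $q=\mu(\cdot,x)$ gives the formula for $\mathbb E[\alpha Y]$.

Under Assumption 2, $H(\cdot,x)$ has zero gradient on every open half-space disjoint from $\Omega_x$. Being integrable, it vanishes there. These half-spaces cover the complement of $\overline{\Omega}_x$, and $\partial\Omega_x$ is a null set. Hence $H=wf$, and Section 2.1 gives the causal formula. $\square$

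### Proof of Theorem 1

*Part a.* For $\alpha\in\mathcal A$, the Cauchy–Schwarz inequality gives

$$k=\mathbb E[\alpha^\top D]=\mathbb E[\alpha^\top R]\le\mathbb E[\sigma^2|\alpha|_A^2]^{1/2}\,\|R\|.\tag{A.1}$$

So $\mathcal A$ is empty if $\|R\|=0$. If $\|R\|>0$, then $\mathbb E[\alpha^{*\top}g]=k\langle R,g\rangle/\|R\|^2$. This is zero for $g\in\mathcal S$ and equals $k$ for $g=D$. Hence $\alpha^*\in\mathcal A$.

Equality holds in (A.1) exactly when $\alpha$ is proportional to $\omega A^{-1}R$, and the normalization then forces $\alpha=\alpha^*$. Since $\mathbb E[\sigma^2|\alpha|_A^2]=\operatorname{tr}(AV_S(\alpha))$, part a follows.

Under Assumption 2, there are a ball $B$ with rational center and radius, and a rational $c>0$, such that the event "$f(\cdot|X)\ge c$ almost everywhere on $B$" has positive probability. Let $H$ be the indicator of this event times a smooth bump supported in $B$, normalized to total mass one. Then $-\nabla H/f\in\mathcal A$, so $\|R\|>0$.

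*Part b.* Fix $x$, and let $H_\epsilon$ be a mollification of $H^*(\cdot,x)$. Almost everywhere, $\big|\nabla|H_\epsilon|\big|_A\le|\nabla H_\epsilon|_A$. The right side is at most the mollification of the measure $|\alpha^*|_A\,P(D\in\cdot\mid X=x)$. Integrating by parts and letting $\epsilon\to0$, we obtain

$$\Big|\int|H^*|\operatorname{div}G\Big|\le\mathbb E\big[|G(D)|_{A^{-1}}|\alpha^*|_A\mid X=x\big]\quad\text{for all }G\in C_c^\infty.$$

Now let $G(d,x)$ be a finite sum of such fields multiplied by bounded functions of $x$. The Cauchy–Schwarz inequality gives

$$\Big|\mathbb E\int|H^*|\operatorname{div}G\Big|\le(V_A^*)^{1/2}\|G\|.$$

By the Riesz representation theorem, there is $\tilde\alpha\in\mathcal H$ with $\mathbb E[\sigma^2|\tilde\alpha|_A^2]\le V_A^*$ and $\mathbb E[\tilde\alpha^\top G]=\mathbb E\int|H^*|\operatorname{div}G$ for all these $G$. Using a countable dense family as before, we see that $|H^*|$ represents $\tilde\alpha$.

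Let $c=\mathbb E\int|H^*|\ge1$. Then $\tilde\alpha/c\in\mathcal A$, and its criterion is at most $V_A^*/c^2$. Optimality forces $c=1$, which means that $H^*\ge0$.

*Part c.* By Proposition 1, $\nabla H^*=-\alpha^*f$ on $\mathbb R^k$, and $H^*$ vanishes outside $\Omega_x$. Thus $H^*(\cdot,x)\in W^{1,1}(\mathbb R^k)$, and on $\Omega_x$,

$$-\frac{\sigma^2}{f}A\nabla H^*=\frac{k\,(d-e^*)}{\|R\|^2}.$$

The field $e^*$ is an $L_2$ limit of smooth divergence-free fields. Along a subsequence, for almost every $x$, the convergence holds in $L_2(f(\cdot|x))$ and hence locally in $L_1(\Omega_x)$. So $\operatorname{div}e^*=0$ weakly on $\Omega_x$, and (6) follows.

The operator in (6) is locally uniformly elliptic with locally bounded coefficients. The function $H^*(\cdot,x)\in W^{1,2}_{loc}(\Omega_x)$ is a non-negative supersolution. By (6), it cannot vanish on a whole ball. The weak Harnack inequality (Gilbarg and Trudinger, 2001, Theorem 8.18) bounds its essential infimum on a small ball from below by a positive multiple of its average on the doubled ball. Hence $H^*>0$ almost everywhere on $\Omega_x$. For $k=1$, positivity also follows directly, since $\partial_dH^*$ has the sign of $e^*(x)-d$. $\square$

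### Proof of Proposition 2

*Part a.* By (3), both $\mathbb E[\sigma^2\alpha(\alpha_t^{LS})^\top\mid X]$ and $\mathbb E[\sigma^2\alpha_t^{LS}(\alpha_t^{LS})^\top\mid X]$ equal $t^2K^{-1}$. Therefore

$$\mathbb E[\sigma^2\alpha\alpha^\top\mid X]=t^2K^{-1}+\mathbb E[\sigma^2(\alpha-\alpha_t^{LS})(\alpha-\alpha_t^{LS})^\top\mid X].$$

Taking expectations proves the claim.

*Part b.* Fix $x$ and put $u=K^{-1/2}(d-\bar e)$. If $H$ represents $\alpha_t^{LS}$, then $\nabla_uH=-t\,\omega f\,u$. All angular derivatives $(u_i\partial_j-u_j\partial_i)H$ vanish, so $H$ is invariant under rotations. Since $k\ge2$, it is a function of $|u|$. When $t(x)\ne0$, so is $\omega f=-u^\top\nabla_uH/(t|u|^2)$.

Conversely, let $\omega f$ be a function of $|u|$, and let $g$ be bounded, smooth and divergence-free. Then $\mathbb E[g^\top\alpha_t^{LS}\mid X=x]$ is a multiple of $\int\omega f\,u^\top K^{-1/2}g\,\mathrm du$. The field $K^{-1/2}g$ is divergence-free in $u$, so its flux through each sphere is zero and the integral vanishes. Also $\mathbb E[D^\top\alpha_t^{LS}]=k$. Hence $\alpha_t^{LS}\in\mathcal A$.

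*Part c.* If $\alpha^{PLR}\in\mathcal A$, then (3) gives $K(X)=t(X)\,\mathbb EK$. Whenever this relation holds, we have $t>0$, $\mathbb E[t]=1$ and $\alpha^{PLR}=\alpha_t^{LS}$. The equivalence now follows from part b.

For every $\alpha\in\mathcal A$, (3) gives $\mathbb E[\sigma^2\alpha(\alpha^{PLR})^\top]=(\mathbb EK)^{-1}=V_S(\alpha^{PLR})$. Thus $V_S(\alpha)=V_S(\alpha^{PLR})+V_S(\alpha-\alpha^{PLR})$, which proves optimality. $\square$

### Proof of Lemma 1

Put $r=k+1$ and $\gamma=2+2\sqrt r$, so that $\kappa:=\kappa_k=r+\gamma$. It suffices to prove

$$\Big(\int\theta^\top\nabla q\;h\Big)^2\le\kappa\,\theta^\top\Sigma^{-1}\theta\int q^2p\qquad\text{for all }q\in C_c^\infty,\ \theta\in\mathbb R^k.\tag{A.2}$$

Indeed, $C_c^\infty$ is dense in $L_2(p)$. The Riesz theorem then gives $\beta$ with $\int\nabla q\,h=\int q\beta p$, and (A.2) bounds $\int(\theta^\top\beta)^2p$.

In Steps 1–4 we assume that $p=e^{-\Phi}$ is *polyhedral*. By this we mean that $\Phi(d)=\max_i(\xi_i^\top d-b_i)$ for finitely many distinct slopes $\xi_i$, and that $\Phi(d)\ge c|d|-C$ for some $c>0$. Write $y=(d,s)\in\mathbb R^r$ and $n_i=(\xi_i,-1)$. The epigraph of $\Phi$ is

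$$\Gamma=\{y:s\ge\Phi(d)\}=\{y:n_i^\top y\le b_i\text{ for all }i\}.$$

As in the method of prescribed level sets of Pólya and Szegő (1951), we use a trial function whose level sets are homothetic copies of $\partial\Gamma$. Here the center of contraction moves with the barycenter.

*Step 1: Nested copies of the epigraph.* Let $\mathbb E_\lambda$ refer to the density proportional to $e^{-\lambda s}\mathbb I_\Gamma$, with mean $m(\lambda)$ and covariance $\bar\Sigma(\lambda)$. Its $d$-marginal is the law of $Z_\lambda$. Define

$$a(\lambda)=\int_\lambda^1m(u)\,\mathrm du,\qquad\Gamma_\lambda=a(\lambda)+\lambda\Gamma.$$

The set $\Gamma_\lambda$ is given by the inequalities $n_i^\top y\le b_i(\lambda)$, where $b_i(\lambda)=n_i^\top a(\lambda)+\lambda b_i$. We have

$$b_i'(\lambda)=b_i-n_i^\top m(\lambda)\ge\mathbb E_\lambda[s-\Phi(d)]=1/\lambda.\tag{A.3}$$

So $b_i(\cdot)$ is an increasing bijection from $(0,1]$ onto $(-\infty,b_i]$ with a Lipschitz inverse. For $y\in\Gamma$, put $\Lambda(y)=\max_ib_i^{-1}(n_i^\top y)$. This function is Lipschitz, equals one on $\partial\Gamma$, and satisfies $\Gamma_\lambda=\{\Lambda\le\lambda\}$.

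Let $a_s$ be the last coordinate of $a$. A change of variables gives

$$\int_{\Gamma_\lambda}e^{-s}=\lambda^re^{-a_s(\lambda)}\int_\Gamma e^{-\lambda s}.$$

The logarithmic derivative of the right side is $r/\lambda+\mathbb E_\lambda[s]-\mathbb E_\lambda[s]=r/\lambda$. Hence

$$\int_{\Gamma_\lambda}e^{-s}=\lambda^r.$$

The probability density $\lambda^{-r}e^{-s}\mathbb I_{\Gamma_\lambda}$ has mean $a(\lambda)+\lambda m(\lambda)$, covariance $\lambda^2\bar\Sigma(\lambda)$ and $d$-marginal $p_\lambda$.

*Step 2: The covariance changes slowly.* We use two published inequalities.

- A centered log-concave real variable $Z$ satisfies $|\mathbb EZ^3|\le2(\mathbb EZ^2)^{3/2}$ (Bubeck and Eldan, 2015, Lemma 2).
- Under a log-concave density on $\mathbb R^r$, the log-density has variance at most $r$ (Fradelizi et al., 2016).

The norm of a symmetric trilinear form on a Euclidean space is attained on the diagonal (Banach, 1938). The first inequality therefore bounds any mixed central third moment of linear functionals by twice the product of their standard deviations. The second gives $\operatorname{Var}_\lambda(s)\le r/\lambda^2$. For $v\in\mathbb R^r$, it follows that

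$$\frac{\mathrm d}{\mathrm d\lambda}v^\top\bar\Sigma(\lambda)v=-\mathbb E_\lambda\big[(s-\mathbb E_\lambda s)\{v^\top(y-m(\lambda))\}^2\big]\le\frac{2\sqrt r}{\lambda}\,v^\top\bar\Sigma(\lambda)v.$$

Integrating the logarithmic derivative from $\lambda$ to $1$ yields

$$\bar\Sigma(\lambda)\succeq\lambda^{2\sqrt r}\,\bar\Sigma(1).\tag{A.4}$$

*Step 3: The energy of the trial function.* Define

$$\bar w=\int_0^1\kappa\lambda^{\gamma-1}\mathbb I_{\Gamma_\lambda}\,\mathrm d\lambda=\frac\kappa\gamma(1-\Lambda^\gamma)\,\mathbb I_\Gamma.$$

This function is bounded and Lipschitz on $\mathbb R^r$. By Step 1, $\int\bar w(d,s)e^{-s}\,\mathrm ds=h(d)$.

Let $\pi_i(\lambda)$ be the $p_\lambda$-probability that index $i$ maximizes $\xi_i^\top d-b_i(\lambda)$. The slack of the $i$th constraint of $\Gamma_\lambda$ at the barycenter is

$$b_i(\lambda)-n_i^\top\{a(\lambda)+\lambda m(\lambda)\}=\lambda b_i'(\lambda).$$

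Apply Lemma B2 to $\Gamma_\lambda$ and use (A.4). For every $\Theta\in\mathbb R^r$,

$$\sum_i\pi_i(\lambda)\frac{(\Theta^\top n_i)^2}{b_i'(\lambda)}\le\lambda^{-1}\Theta^\top\bar\Sigma(\lambda)^{-1}\Theta\le\lambda^{1-\gamma}\,\Theta^\top\bar\Sigma(1)^{-1}\Theta.$$

Write $\partial_\Theta$ for the derivative in direction $\Theta$. Outside a null set, a single index $i$ attains the maximum defining $\Lambda$, and there $\partial_\Theta\Lambda=\Theta^\top n_i/b_i'(\Lambda)$. For fixed $d$, substitute $s=\max_i\{\xi_i^\top d-b_i(\lambda)\}$, for which $|\mathrm ds/\mathrm d\lambda|=b_i'(\lambda)$. This gives

$$\begin{aligned}\int_\Gamma(\partial_\Theta\bar w)^2e^{-s}&=\int_0^1\kappa^2\lambda^{2\gamma-2}\,\lambda^r\sum_i\pi_i(\lambda)\frac{(\Theta^\top n_i)^2}{b_i'(\lambda)}\,\mathrm d\lambda\\&\le\Theta^\top\bar\Sigma(1)^{-1}\Theta\int_0^1\kappa^2\lambda^{\kappa-1}\,\mathrm d\lambda=\kappa\,\Theta^\top\bar\Sigma(1)^{-1}\Theta.\end{aligned}\tag{A.5}$$

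*Step 4: Integrating out $s$.* Take $\Theta=(\theta,\theta_0)$. Integration by parts gives

$$\int\theta^\top\nabla q\;h=-\int_\Gamma q\,(\partial_\Theta\bar w-\theta_0\bar w)\,e^{-s}.$$

It also gives $\int\partial_\Theta(\bar w^2)e^{-s}=\theta_0\int\bar w^2e^{-s}$, so that

$$\int(\partial_\Theta\bar w-\theta_0\bar w)^2e^{-s}=\int(\partial_\Theta\bar w)^2e^{-s}.$$

By the Cauchy–Schwarz inequality and (A.5), the left side of (A.2) is at most $\kappa\,\Theta^\top\bar\Sigma(1)^{-1}\Theta\int q^2p$. The upper left block of $\bar\Sigma(1)$ is $\Sigma$, so the minimum of $\Theta^\top\bar\Sigma(1)^{-1}\Theta$ over $\theta_0$ is $\theta^\top\Sigma^{-1}\theta$. This proves (A.2) for polyhedral $p$.

*Step 5: General densities.* After a change on a null set, $p=e^{-\Phi}$ with $\Phi$ convex, lower semicontinuous and bounded below by $c|d|-C$. Hence $\Phi$ is the increasing limit of finite maxima $\Phi_j$ of affine functions, and we may take $\Phi_1$ to grow at least linearly.

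Apply (A.2) to the densities proportional to $e^{-\Phi_j}$. By dominated convergence, the right side converges, and so do the law and the mean of each $Z_\lambda$. The means are bounded uniformly in $j$ on compact subsets of $(0,1]$, so the shifts $\int_\lambda^1\mathbb E[Z_u]\,\mathrm du$ converge as well. The mixtures (7) therefore converge weakly, and (A.2) passes to the limit. $\square$

### Proof of Theorem 2

*Part a.* Let $z(x)=\mathbb E[\omega\mid X=x]$. Apply Lemma 1 to $p=\omega f/z$, whose covariance is $K/z$. Formula (7) makes $h$ jointly measurable in $(d,x)$. The same is true of $\beta p$, which is the almost-everywhere limit of the negative gradients of the mollifications of $h$.

Put $\alpha=t\omega\beta/z$ and $H=th\ge0$. Then $\nabla H=-\alpha f$, $\int H=t$, and

$$\mathbb E[\sigma^2\alpha\alpha^\top\mid X]=\frac{t^2}{z}\int\beta\beta^\top p\preceq\kappa_k\,t^2K^{-1}.$$

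Hence $\alpha\in\mathcal H$, and $\alpha\in\mathcal A$ by Proposition 1. Taking expectations gives the upper bound. The lower bound is Proposition 2a.

*Part b.* By the Cauchy–Schwarz inequality, the minimum of $\mathbb E[t^2\operatorname{tr}(AK^{-1})]$ subject to $\mathbb E[t]=1$ is $\underline V_A$. It is attained at $t=\underline V_A/\operatorname{tr}(AK^{-1})$. Here $0<\underline V_A<\infty$, because $K$ is positive definite and integrable. Proposition 2a gives the lower bound, and part a gives the upper bound.

*Part c.* Take $\sigma^2=1$ and no covariates. Let $D_1,\dots,D_k$ be independent standard exponentials, so that $K=I$. Put $\theta=k^{-1/2}(1,\dots,1)^\top$ and $q(d)=\sqrt k\min_jd_j$. Then $\theta^\top\nabla q=1$ almost everywhere and $\operatorname{Var}(q(D))=1/k$. For every $\alpha\in\mathcal A$, (2) gives

$$1=\mathbb E\big[\theta^\top\alpha\,\{q(D)-\mathbb Eq(D)\}\big]\le\big(\theta^\top V_S(\alpha)\theta/k\big)^{1/2}.$$

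So $\theta^\top V_S(\alpha)\theta\ge k$, whereas $V_{LS}=I$. For $A=\theta\theta^\top+\epsilon I$, we obtain $V_A^*/\underline V_A\ge k/(1+k\epsilon)$, which tends to $k$ as $\epsilon\to0$.

For the last claim, let $D_2=|D_1|+\epsilon Z$, where $Z$ and the $D_j$ with $j\ne2$ are independent standard normals. Assumption 2 holds and $K\succeq(1-2/\pi)I$. The same argument with $\theta=\iota_2$ and $q(d)=d_2-|d_1|$ gives $\theta^\top V_S(\alpha)\theta\ge\epsilon^{-2}$ for every $\alpha\in\mathcal A$. $\square$

### Proof of Proposition 3

We follow the standard cross-fitting argument of Chernozhukov et al. (2018). Condition on the data used to fit the nuisance functions for a given fold. Both residuals are orthogonal to $\mathcal S$, and both estimation errors lie in $\mathcal S$. Hence

$$\langle D-\hat e,Y\iota_j-\hat\rho_j\rangle-\langle R,Y\iota_j-\rho_j\rangle=\langle\hat e-e^*,\hat\rho_j-\rho_j\rangle,$$

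$$\|D-\hat e\|^2-\|R\|^2=\|\hat e-e^*\|^2.$$

Both differences are $o_P(n^{-1/2})$ by condition a. By condition b and Hölder's inequality, the estimated summands converge to the true ones in $L_2$. Chebyshev's inequality then shows that the centered fold averages of their differences are $o_P(n^{-1/2})$.

The numerator and denominator of $\hat\tau_j^*$ thus equal the averages of the true summands up to $o_P(n^{-1/2})$. The delta method gives $\phi_j$, and the central limit theorem gives the limit law.

Suppose that $\nabla\mu$ is constant, and hence equal to $\tau^*$. By the proof of Proposition 1, any $\alpha\in\mathcal H$ with $\mathbb E[\alpha^\top g]=0$ on $\mathcal S$ satisfies $\mathbb E[\alpha^\top(\mu\iota_j-\tau_j^*D/k)]=0$. Since $\mathcal S$ is closed, it contains $\mu\iota_j-\tau_j^*D/k$. Therefore $\mu\iota_j-\rho_j=\tau_j^*R/k$, and $\phi=\alpha^*(Y-\mu)$. $\square$

## B Appendix: Auxiliary Results

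This appendix proves the geometric inequality used in Step 3 of Lemma 1. We claim no novelty for it. The method, including the tensor estimate in Step 2 below, is that of OpenAI (2026, Lemma 6.1). Liu et al. (2026) treat centered bodies without symmetry, and Han and Zhu (2026) give another derivation of the estimate. The moment map and its Stein kernel come from Cordero-Erausquin and Klartag (2015) and Fathi (2019). We give full proofs of the form that we need. All derivatives are now taken in $y\in\mathbb R^r$ unless stated otherwise.

**Lemma B1.** *Let $e^{-U}$ be a smooth probability density with $\epsilon I\preceq\nabla^2U\preceq MI$ for some $\epsilon>0$, mean $m$ and covariance $\Sigma$. Let $\psi_i$ be finitely many smooth convex functions with $\sum_i\nabla^2\psi_i\preceq\nabla^2U$. For $\Theta\in\mathbb R^r$, $\zeta=\Sigma^{-1}\Theta$ and real numbers $c_i$,*

$$\Big(\sum_ic_i\,\mathbb E\big[\Theta^\top\nabla\psi_i-\psi_i\,\zeta^\top(y-m)\big]\Big)^2\le\Theta^\top\Sigma^{-1}\Theta\,\sum_ic_i^2\,\mathbb E[(y-m)^\top\nabla\psi_i].$$

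*Proof.* We may assume that $m=0$.

*Step 1: The moment map.* We construct a smooth $\varphi$ with $M^{-1}I\preceq\nabla^2\varphi\preceq\epsilon^{-1}I$ whose gradient transports $e^{-\varphi}$ to $e^{-U}$.

Caffarelli's contraction theorem states the following. If $c_0|z|^2/2-U_0$ and $U_1-c_1|y|^2/2$ are convex, then the Brenier map from $e^{-U_0}$ to $e^{-U_1}$ is $\sqrt{c_0/c_1}$-Lipschitz (Caffarelli, 2000; Fathi et al., 2020).

Let $\mathcal C$ be the set of $\varphi$ that satisfy the two Hessian bounds weakly, with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. It is convex, and compact in the local $C^1$ topology. For $\varphi\in\mathcal C$, let $\nabla\tilde\varphi$ be the Brenier map from $\nu_\varphi\propto e^{-\varphi}$ to $e^{-U}$. The contraction theorem, applied in both directions, shows that $\tilde\varphi$ satisfies the same Hessian bounds. If $a$ is its minimizer, then $\tilde\varphi(\cdot+a)-\tilde\varphi(a)\in\mathcal C$.

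Since $\int\nabla\tilde\varphi\,\mathrm d\nu_\varphi=0$, we have $|a|\le M|\nabla\tilde\varphi(0)|\le M\epsilon^{-1}\int|z|\,\mathrm d\nu_\varphi$, which is bounded on $\mathcal C$. Compactness and uniqueness of Brenier maps then make this self-map of $\mathcal C$ continuous. It has a fixed point by the Schauder–Tychonoff theorem. At that point,

$$\int\nabla\varphi(z-a)\,\mathrm d\nu_\varphi=0=\int\nabla\varphi(z)\,\mathrm d\nu_\varphi,$$

and strong convexity forces $a=0$. After adding a constant to $\varphi$, we obtain

$$\log\det\nabla^2\varphi=U(\nabla\varphi)-\varphi.$$

The right side is locally Lipschitz. Interior $C^{2,\alpha}$ regularity for strictly convex solutions (Caffarelli, 1990), followed by Schauder estimates, makes $\varphi$ smooth.

For $y=\nabla\varphi(z)$, put $T(y)=\nabla^2\varphi(z)$. We sum over repeated indices. Then $T^{ia}\partial_a=\partial/\partial z_i$, and $C^{ijl}=T^{ia}\partial_aT^{jl}$ is fully symmetric. Write $\operatorname{div}_UW=\partial_iW^i-W^i\partial_iU$. Differentiating the last display in $z_i$ gives

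$$\operatorname{div}_U(T^{\cdot i})=-y^i.\tag{B.1}$$

In particular, $\mathbb E[T\nabla g]=\mathbb E[yg]$ when $g$ and $\nabla g$ grow at most polynomially. Define the symmetric operator

$$Lg=\operatorname{div}_U(T\nabla g)=T^{ab}\partial_a\partial_bg-y^a\partial_ag.$$

For smooth $u$, put $Q=T\nabla^2u$, $S=QT$ and $W=T\nabla(L+1)u$. We have

$$\partial_a(L+1)u=\partial_aT^{bc}\,\partial_b\partial_cu+L\partial_au.$$

Together with the symmetry of $C$ and (B.1), this gives

$$W^i=T^{cb}\partial_bQ^i_c-y^cQ^i_c=\operatorname{div}_U(S^{i\cdot}).\tag{B.2}$$

*Step 2: The tensor estimate.* For $u\in C_c^\infty$, we show that

$$\mathbb E\operatorname{tr}(\nabla^2U\,ST^{-1}S)\le\mathbb E[\partial_jW^i\partial_iW^j]=\mathbb E[(\operatorname{div}_UW)^2]-\mathbb E[W^\top\nabla^2U\,W].\tag{B.3}$$

The equality follows from two integrations by parts.

Put $B^i_j=\partial_jW^i+Q^i_j$. The matrix $BT$ is the sum of $S$ and the $z$-Hessian of $(L+1)u$. It is therefore symmetric, and $\operatorname{tr}B^2\ge0$. Differentiating (B.2) gives

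$$B^i_j=\partial_jT^{cb}\,\partial_bQ^i_c+\operatorname{div}_U(T^{c\cdot}\partial_jQ^i_c).$$

Differentiating (B.1) gives $(T\nabla^2U)^i_j=\delta^i_j+\operatorname{div}_U(\partial_jT^{\cdot i})$. Multiply the first identity by $Q^j_i$ and the second by $(Q^2)^j_i$, and integrate by parts:

$$\mathbb E\operatorname{tr}(BQ)=\mathbb E\big[\partial_jT^{cb}\,\partial_bQ^i_c\,Q^j_i-T^{cb}\,\partial_jQ^i_c\,\partial_bQ^j_i\big],\tag{B.4}$$

$$\mathbb E\operatorname{tr}(\nabla^2U\,ST^{-1}S)=\mathbb E\big[\operatorname{tr}Q^2-\partial_jT^{ai}\,\partial_a(Q^j_lQ^l_i)\big].\tag{B.5}$$

Every sum pairs an upper index with a lower one, so the integrands are invariant under linear changes of coordinates. At a given point we may therefore assume that $T=I$. There, put

$$P_{ijl}=\partial_i\partial_j\partial_lu,\qquad N_{ij,l}=C_{ija}\,\partial_a\partial_lu.$$

Then $\partial_iT^{jl}=C_{ijl}$ and $\partial_iQ^j_l=P_{ijl}+N_{ij,l}$. Let $N_1=N_{ij,l}N_{ij,l}$ and $N_2=N_{ij,l}N_{il,j}$. The Cauchy–Schwarz inequality gives $N_2\le N_1$. Since $N$ is symmetric in its first two indices, its full symmetrization $\bar N$ satisfies

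$$|\bar N|^2=(N_1+2N_2)/3,\qquad P\cdot N=P\cdot\bar N.$$

The integrand on the right of (B.4) is

$$(P\cdot N+N_2)-(|P|^2+2P\cdot N+N_2)=-|P|^2-P\cdot N.$$

The integrand on the right of (B.5) is $\operatorname{tr}Q^2-2P\cdot N-N_1-N_2$. Finally, $\partial_jW^i\partial_iW^j=\operatorname{tr}B^2-2\operatorname{tr}(BQ)+\operatorname{tr}Q^2$. The middle term of (B.3) thus exceeds the left term by

$$\mathbb E\big[\operatorname{tr}B^2+2|P|^2+4P\cdot N+N_1+N_2\big]=\mathbb E\big[\operatorname{tr}B^2+2|P+\bar N|^2+\tfrac13(N_1-N_2)\big]\ge0.$$

*Step 3: A density statement.* We show that every $G\in L_2$ orthogonal to the affine functions is an $L_2$ limit of functions $L(L+1)u$ with $u\in C_c^\infty$. It suffices to show that any $g\in L_2$ orthogonal to all such functions is affine. By elliptic regularity, such a $g$ is smooth, and $g_1=Lg$ satisfies $Lg_1=-g_1$.

In this step, $\|\cdot\|_2$ is the $L_2$ norm, and gradients are measured by $|\cdot|_T$. Let $\chi$ be a cutoff with $|\nabla\chi|_T\le\eta\le1$. Since $T$ is bounded, $\eta$ can tend to zero as $\chi$ tends to one. For smooth $q$ and $j\ge1$, integration by parts and Young's inequality give

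$$\|\chi^j\nabla q\|_2^2\le-2\,\mathbb E[\chi^{2j}qLq]+4j^2\eta^2\|\chi^{j-1}q\|_2^2.\tag{B.6}$$

Put $Z=\|\chi^2g_1\|_2$. By (B.6),

$$\|\chi\nabla g\|_2^2\le2\|g\|_2Z+4\|g\|_2^2,\qquad\|\chi^3\nabla g_1\|_2^2\le38Z^2.$$

Moreover,

$$Z^2=-\mathbb E[\nabla(\chi^4g_1)^\top T\nabla g]\le(\sqrt{38}+4)\,Z\,\|\chi\nabla g\|_2.$$

These inequalities bound $Z$ independently of $\chi$, so $g_1\in L_2$.

Since $L(g+g_1)=0$, (B.6) with $j=1$ and $\eta\to0$ shows that $g+g_1$ is constant. It also shows that $\|\nabla g_1\|_2<\infty$. By (B.2), the rows of $T\nabla^2g_1T$ have zero $U$-divergence. Pairing this identity with $\chi^2\nabla g_1$ and integrating by parts gives

$$\mathbb E\big[\chi^2\operatorname{tr}\{(T\nabla^2g_1)^2\}\big]\le4\eta^2\|\nabla g_1\|_2^2\to0.$$

So $g_1$ is affine, and hence so is $g$.

*Step 4: Conclusion.* For $u\in C_c^\infty$, (B.2) gives $\mathbb E[W^\top\nabla\psi_i]=-\mathbb E\operatorname{tr}(\nabla^2\psi_iS)$. The Cauchy–Schwarz inequality for the Frobenius product gives

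$$\{\operatorname{tr}(\nabla^2\psi_iS)\}^2\le\operatorname{tr}(\nabla^2\psi_iT)\,\operatorname{tr}(\nabla^2\psi_iST^{-1}S).$$

By (B.1), $\mathbb E\operatorname{tr}(\nabla^2\psi_iT)=\mathbb E[y^\top\nabla\psi_i]$. Another application of Cauchy–Schwarz, followed by (B.3), yields

$$\Big(\sum_ic_i\mathbb E[W^\top\nabla\psi_i]\Big)^2\le\Big(\sum_ic_i^2\,\mathbb E[y^\top\nabla\psi_i]\Big)\,\mathbb E\big[(\operatorname{div}_UW)^2-W^\top\nabla^2U\,W\big].\tag{B.7}$$

We extend (B.7) to $W=\Theta-T\zeta$. This field equals $T\nabla v$ for the Lipschitz function $v=\Theta^\top z(y)-\zeta^\top y$. The function

$$G=Lv=\zeta^\top y-\Theta^\top\nabla U$$

has mean zero and satisfies $\mathbb E[Gy]=\Sigma\zeta-\Theta=0$. By Step 3, there are $u_j\in C_c^\infty$ such that $v_j=(L+1)u_j$ satisfies $Lv_j\to G$ in $L_2$. Now

$$\mathbb E|\nabla(v_j-v)|_T^2=-\operatorname{Cov}(v_j-v,\,Lv_j-G).$$

The Poincaré inequality $\operatorname{Var}(g)\le\epsilon^{-1}\mathbb E|\nabla g|^2$ and the bounds on $T$ then imply $T\nabla v_j\to W$ in $L_2$. So (B.7) holds for this $W$.

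By (B.1), $\mathbb E[W^\top\nabla\psi_i]=\mathbb E[\Theta^\top\nabla\psi_i-\psi_i\zeta^\top y]$ and $\mathbb E[T\nabla^2U]=\mathbb E[y\nabla U^\top]=I$. Therefore

$$\mathbb E[G^2]=\Theta^\top\mathbb E[\nabla^2U]\Theta-\Theta^\top\zeta,\qquad\mathbb E[W^\top\nabla^2U\,W]\ge\Theta^\top\mathbb E[\nabla^2U]\Theta-2\Theta^\top\zeta.$$

The last factor in (B.7) is at most $\Theta^\top\zeta$, as required. $\square$

**Lemma B2.** *Let $\Phi(d)=\max_i(\xi_i^\top d-b_i)\ge c|d|-C$, with finitely many distinct slopes and $c>0$. Let $n_i=(\xi_i,-1)$. Let $y=(d,s)$ have density proportional to $e^{-s}\mathbb I\{s\ge\Phi(d)\}$, with mean $m$ and covariance $\bar\Sigma$. If $\pi_i$ is the probability that index $i$ attains the maximum, then for every $\Theta\in\mathbb R^r$,*

$$\sum_i\pi_i\,\frac{(\Theta^\top n_i)^2}{b_i-n_i^\top m}\le\Theta^\top\bar\Sigma^{-1}\Theta.$$

*Proof.* Fix a smooth convex $\psi$ with $\psi(u)=0$ for $u\le0$ and $\psi(u)=u-1$ for $u\ge2$. For $\ell\ge4$, put

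$$u_i=\ell(n_i^\top y-b_i),\qquad\psi_i=\psi(u_i),\qquad\Psi=\sum_i\psi_i,\qquad U_\ell=s+\frac{|y|^2}{2\ell}+\Psi.$$

Lemma B1 applies to the density proportional to $e^{-U_\ell}$. Denote its expectation by $\mathbb E_\ell$ and its mean by $m_\ell$.

Since $\Psi\ge\ell(\Phi(d)-s)_+-1$, we have

$$(1+\Psi)e^{-U_\ell}\le2e^{-s-\Psi/2}\le4e^{-\Phi(d)-|s-\Phi(d)|}.$$

The right side has moments of all orders. Almost everywhere, $e^{-U_\ell}\to e^{-s}\mathbb I\{s\ge\Phi(d)\}$ and $\Psi e^{-U_\ell}\to0$. By dominated convergence, the normalizing constants, means and covariances converge, and $\mathbb E_\ell[\Psi(1+|y|)]\to0$. The function $u_i\psi'(u_i)$ lies between $0$ and $1+\Psi$ and vanishes on the epigraph, so its expectation also tends to zero.

Put $\pi_{i\ell}=\mathbb E_\ell[\ell\psi'(u_i)]$. Then

$$\mathbb E_\ell[\nabla\psi_i]=\pi_{i\ell}\,n_i,\qquad\mathbb E_\ell[(y-m_\ell)^\top\nabla\psi_i]=(b_i-n_i^\top m_\ell)\,\pi_{i\ell}+o(1).$$

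In the integral defining $\pi_{i\ell}$, restrict $d$ to the set where $i$ is the unique maximizer, and substitute $s=\xi_i^\top d-b_i-u/\ell$. The unnormalized integrand converges to $e^{-\Phi(d)}\psi'(u)e^{-\psi(u)}$. Since $\int\psi'e^{-\psi}=1$, Fatou's lemma gives $\liminf_\ell\pi_{i\ell}\ge\pi_i$.

Let $\mathcal J$ be the sum in the statement. Its denominators satisfy $b_i-n_i^\top m\ge\mathbb E[s-\Phi(d)]=1$. In Lemma B1, take $c_i=0$ when $\pi_i=0$, and otherwise

$$c_i=\frac{\pi_i}{\pi_{i\ell}}\cdot\frac{\Theta^\top n_i}{b_i-n_i^\top m}.$$

These coefficients stay bounded as $\ell\to\infty$. The left side of the inequality in Lemma B1 converges to $\mathcal J^2$. The upper limit of the right side is at most $\mathcal J\,\Theta^\top\bar\Sigma^{-1}\Theta$. Hence $\mathcal J\le\Theta^\top\bar\Sigma^{-1}\Theta$. $\square$
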